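\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathsf T}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\title{Positive ADI schemes of every order: a linear tail correction for uniformly elliptic Fokker--Planck equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Itkin and Kazbek \cite{IK} built a second-order alternating direction implicit (ADI) scheme for the Fokker--Planck equation whose factors are nonnegative on separate ranges of the time step. Under strong cross-diffusion these ranges did not meet on any mesh they tested, and only a first-order variant kept its guarantee. We prove that high order and positivity are compatible. For every dimension, every order $\nu$ and every bound $\kappa$ on the ellipticity ratio, we construct a linear scheme made of a fixed number of explicit stencil products and coefficient-independent banded solves along grid lines. For a Lipschitz diffusion tensor on a uniform grid, periodic or with zero-flux boundaries, its step matrix is entrywise positive and conserves mass whenever $Kh^2\le\dt\le\Theta$, with $K$ and $\Theta$ independent of the mesh. Any consistent local stencil in flux form may be used, without a sign or stability condition. For time-independent coefficients, smooth solutions and a stencil of order $q$, the $\ell_1$ error is $O(\dt^\nu+h^q)$. In the periodic case $O(\kappa^{1/2+\eta})$ solves and products per step suffice for each $\eta>0$. For translation-invariant schemes in two dimensions with $\dt\gg h^2$, the exponent $1/2$ cannot be lowered, even at first order. These are existence results, and the constants are not optimized.
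\end{abstract}

\section{Introduction}

A solution of the Fokker--Planck equation (FPE) is a probability density, so a linear time step for it should be a stochastic matrix. In several dimensions the step should also be cheap. ADI methods achieve this by solving only banded systems along grid lines. When the diffusion tensor has mixed terms, the standard ADI methods have an $L_2$ stability theory \cite{HW}, but that theory gives no control of signs.

The Diagonal Frog (DF) papers \cite{DF,IK} seek a linear scheme that is positive, conservative and second order, at a cost of $O(N)$ per step on $N$ cells. In \cite{IK} the step is a product of rational maps. The directional maps are positive above a threshold, and the mixed map requires a step below a ceiling. At correlation $0.95$ the threshold of the second-order maps stayed near $2$ under refinement, while the ceiling settled near $0.05$. The authors attribute the empty window to the Bolley--Crouzeix barrier, and conclude that their composite step must give up either second order or provable positivity.

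We show that ADI methods as a class face no such choice. Positivity is available at every order, on a window whose lower end is $O(h^2)$ and whose upper end does not depend on the mesh width $h$. Strong correlation does carry an unavoidable cost, and we determine its exponent. The argument rests on three observations.

\subsection{Observation $\mathcal A$}

Measure length in units of $\sqrt{\dt}$. A good approximation of the transition kernel is then bounded below near the diagonal. It can be negative only in the tail, where it is small and decays fast. A small multiple of a positive kernel with a slower decay covers these negative values, and a backward Euler sweep in each direction provides such a kernel.

Adding this kernel spoils the order. However, its action on polynomials can be cancelled by a signed kernel concentrated near the diagonal, where there is positivity to spare. The difference of the two kernels is a fixed linear correction that restores the sign and vanishes to any prescribed order on smooth data.

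\subsection{Earlier work}

\paragraph{Order barriers.}
A rational approximation of the exponential that preserves positivity for all M-matrices and all steps has order at most one \cite{BC}. A splitting into forward flows has order at most two \cite{Sheng}. Neither statement applies here. Our scheme is designed for a class of uniformly elliptic operators and a window of steps, and it is not a product of flows.

\paragraph{Positive schemes.}
Lower bounds on the step are familiar from finite elements, see \cite{STW} for the $\theta$-method and the Pad\'e$(0,2)$ map in one dimension. Hu and Zhang \cite{HZ} obtain positivity for a fourth-order spatial scheme with isotropic diffusion, using first-order time stepping and conditions on the mesh and the step. Mixed derivatives can be handled by nonnegative wide stencils of at most second order \cite{MW,FM,XRY}, or by nonlinear reformulations \cite{dT}. The sequel \cite{FCDF} to \cite{IK} uses a nonlinear limiter. Positive weights with matched moments also underlie cubature on Wiener space \cite{LV}, which has arbitrary order but is not confined to a grid, and the lattice Markov chains of \cite{COA}. We know of no earlier linear ADI scheme of order two or more that is proved positive under general cross-diffusion with $\dt\sim h$.

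\paragraph{Borrowed ingredients.}
Directional solves that do not involve the actual coefficients go back to the Laplace-modified ADI methods of Douglas and Dupont \cite{DD}, see also \cite{GHHP}. Stabilizing an explicit method by a high-order implicit filter is the idea of \cite{BFM}, and our filter is Whittaker's smoother \cite{Whit}. The square-root degree of polynomial approximation to the exponential is classical, see \cite{HL}. Mixing in a heavy-tailed density recalls the defensive mixtures of \cite{Hes}. The lower bound uses an averaging argument for shift-invariant spaces in the manner of Borwein and Erd\'elyi \cite{BE}.

\subsection{Observation $\mathcal B$}

A step of length $\dt$ needs no information on scales far below $\sqrt{\dt}$. Once directional filters remove those scales, $\dt$ times the generator is bounded independently of the mesh. The whole generator, mixed terms included, can then be applied explicitly. Only the consistency of the stencil matters, because its behavior at the grid scale has been filtered out.

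\subsection{Observation $\mathcal C$}

At correlation $\rho$ the transition density is concentrated in a diagonal strip of relative width $\sqrt{1-\rho}$. Along a grid line, the kernel of a constant-coefficient ADI scheme satisfies a linear recurrence whose length is proportional to the number of operations. A short recurrence cannot produce a narrow peak far from the origin. The number of operations must therefore grow as $\rho\to1$.

\bigskip
We obtain four results. First, a linear correction of arbitrarily high order turns every sufficiently nearly positive step into a positive one (Theorem~\ref{thm:tail}).

Second, for uniformly elliptic equations on uniform grids we construct ADI schemes of every order that are positive and conservative for $Kh^2\le\dt\le\Theta$ (Theorem~\ref{thm:main}). This is the main result. For time-independent coefficients and smooth solutions there is no order reduction at zero-flux boundaries.

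Third, the periodic scheme uses $O(\kappa^{1/2+\eta})$ operations, whereas every positive translation-invariant scheme in two dimensions that is exact on quadratics needs a total bandwidth of order $\kappa^{1/2}$ when $\dt\gg h^2$ (Theorem~\ref{thm:lower}). The same theorem shows that a step restriction $\dt\gtrsim h^2$ is necessary for schemes exact on quartics.

Fourth, positivity extends to the backward equation and to time-dependent coefficients. In the latter case full order is retained for smooth periodic problems (Proposition~\ref{prop:time}).

The constants produced by the proofs are large, and for zero-flux boundaries one parameter comes from a compactness argument. We report no computations, and we do not claim that the window is open on the meshes used in \cite{IK}.

Section~\ref{sec:space} fixes the discretization. Section~\ref{sec:pos} develops the positivity theory, and Section~\ref{sec:scheme} assembles the scheme and studies its cost. Section~\ref{sec:ext} contains the extensions and Section~\ref{sec:concl} the conclusions. All proofs are in the appendix.

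\section{Spatial discretization: assumptions and notation}\label{sec:space}

We write the FPE with drift $\mu$ and diffusion tensor $\Sigma$ as
\begin{equation}\label{eq:fpe}
\partial_tp=\mathcal Lp:=\nabla\cdot(\Sigma\nabla p+bp),\qquad
b_\alpha=\sum_\beta\partial_\beta\Sigma_{\alpha\beta}-\mu_\alpha ,
\end{equation}
on $[0,1]^d$, with either periodic or zero-flux boundary conditions. Until Section~\ref{sec:ext} the coefficients do not depend on time. We assume that $b$ is bounded, that $\Sigma$ is symmetric and $\Lambda$-Lipschitz, and that
\begin{equation}\label{eq:ell}
\kappa^{-1}\I\le\Sigma\le\I .
\end{equation}
The upper bound is a choice of time unit. Two variables with equal constant variances and correlation $\rho$ give $\kappa=(1+|\rho|)/(1-|\rho|)$.

\paragraph{Flux form.}
The grid has $N$ cubic cells of side $h$. We write $\bar v$ for the vector of cell averages of $v$, and $\|u\|_1=h^d\sum_i|u_i|$. Let $\mathcal D_\alpha$ be the difference quotient from cells to the interior faces normal to direction $\alpha$. In the periodic case all faces are interior. The discrete generator is
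\begin{equation}\label{eq:A}
A=-\sum_\alpha\mathcal D_\alpha^\top J_\alpha,\qquad
(J_\alpha u)_f=\sum_{\beta}\sum_{f'}c^{\alpha\beta}_{ff'}(\mathcal D_\beta u)_{f'}+\sum_ic^\alpha_{fi}u_i .
\end{equation}
Thus $\bm1^\top A=0$. We call $A$ \emph{admissible} if the weights are real, are bounded by $\Lambda$, vanish at distances greater than $\Lambda h$ from the face centre $x_f$, and satisfy
\begin{equation}\label{eq:cons}
\Bigl|\sum_{f'}c^{\alpha\beta}_{ff'}-\Sigma_{\alpha\beta}(x_f)\Bigr|\le\Lambda h .
\end{equation}
The usual central and one-sided stencils have this form, with each mixed term shared equally between its two fluxes. Admissible generators of any order $q$ exist, boundary cells included. To obtain one, reconstruct a tensor polynomial of degree $q+1$ from nearby cell averages and average its flux over the face.

\begin{remark}[No stability assumption]
An admissible generator may be unstable. Discretize $p_{xx}+2\rho p_{xy}+p_{yy}$ on a periodic grid by central second differences and, following \cite{DF,IK}, by the product of a three-point forward and a three-point backward difference. At the frequency $(\pi/2,-\pi/2)$ the symbol has real part $(6\rho-4)/h^2$, which is positive for $\rho>2/3$. Our results cover this stencil for every $|\rho|<1$.
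\end{remark}

\paragraph{Scaled variables.}
We take $\dt\le1$ and measure positions $x,y$ in units of $\sqrt{\dt}$. The mesh width and the difference quotient become
\[
\eps=h/\sqrt{\dt},\qquad D=\sqrt{\dt}\,\mathcal D .
\]
The distance $|x-y|$ is the $\ell_1$ distance. The \emph{kernel} of a matrix $X$ is $X(x,y)=\eps^{-d}X_{xy}$, with $d=1$ for a matrix acting on one line. Periodic problems are analysed on the infinite lattice. An entry of the periodic matrix is a sum of entries of the infinite one, so positivity carries over.

We say that a statement holds \emph{in the window} if it holds for all admissible $A$ once $\eps+\dt$ is sufficiently small, in terms of $d,\kappa,\Lambda$ and the parameters of the scheme. This is a condition of the form $Kh^2\le\dt\le\Theta$.

\paragraph{Directional factors.}
Fix the order $\nu\ge1$ and an integer $k\ge2\nu+2$. On a grid line, let $D^j$ be the matrix of all $j$th difference quotients that fit inside the line. For $0<\theta\le1$ put
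\begin{equation}\label{eq:RT}
R_\theta=(\I+\theta^2D^\top D)^{-1},\qquad
T_\theta=\bigl(\I+\theta^{2k}(D^k)^\top D^k\bigr)^{-1},\qquad
\T_\theta=T_\theta^{\otimes d}.
\end{equation}
The factor $R_\theta$ is a backward Euler step of length $\theta^2\dt$ for the one-dimensional heat equation. The filter $T_\theta$ reproduces polynomials of degree less than $k$, up to the ends of the line. Both are symmetric and have unit row and column sums. A \emph{sweep} is a banded solve on every line of one direction. It costs $O(N)$, and applying $\T_\theta$ takes $d$ sweeps.

\begin{lemma}[Directional kernels]\label{lem:ker}
There are $c,C>0$, depending only on $d$ and $k$, such that the following hold for $\eps\le c\theta$.
\begin{enumerate}
\item[(a)] $R_\theta>0$, $R_1(x,y)\ge\frac13e^{-|x-y|}$, and
\[
|D^jT_\theta(x,y)|\le C\theta^{-1-j}e^{-c|x-y|/\theta},\qquad 0\le j<k .
\]
The same upper bound holds for $R_\theta$ with $j=0,1$.
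\item[(b)] For $2\le l\le k$ and every direction $\beta$,
\[
\|(\T_\theta-\I)u\|_\infty+\theta\|D_\beta(\T_\theta-\I)u\|_\infty
\le C\theta^l\max_\alpha\|D_\alpha^lu\|_\infty .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:ker}.
\end{proof}

\section{Positivity by a tail correction}\label{sec:pos}

\subsection{The correction}

The identity $R_1=\I-D^\top(DR_1)$ writes backward Euler in flux form. We replace its nonlocal flux $DR_1$ by a local one. For each interior face $f$ of a line, take the $2\nu+2$ nearest cells and let $Q_fu$ be the polynomial of degree at most $2\nu+1$ that interpolates $u$ there. Define the banded matrix $W$ by
\[
(Wu)_f=(DR_1Q_fu)_f .
\]
It agrees with $DR_1$ on polynomials of that degree, and it can be assembled from $2\nu+2$ solves on a single line. Now set
\begin{equation}\label{eq:H}
g_+=R_\theta R_1,\qquad g_-=R_\theta(\I-D^\top W)T_\theta,\qquad
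H_\theta=g_+^{\otimes d}-g_-^{\otimes d}.
\end{equation}
The kernel of $g_+$ is positive and decays on the scale $1$. The kernel of $g_-$ has both signs and decays on the scale $\theta$.

\begin{theorem}[Tail correction]\label{thm:tail}
Let $M=d(2\nu+3)$. There is $c_\star\in(0,1)$, depending only on $d$ and $k$, with the following property. Given $m,r\in(0,1]$, put
\begin{equation}\label{eq:par}
\theta=c_\star r^2,\qquad\omega=c_\star m\,\theta^M,\qquad\tau=c_\star\omega,
\end{equation}
and let $\eps\le c_\star\theta$.
\begin{enumerate}
\item[(a)] $\bm1^\top H_\theta=0$ and $\|H_\theta u\|_\infty\le C\max_\alpha\|D^{2\nu+2}_\alpha u\|_\infty$, with $C=C(d,k,\theta)$. In particular $H_\theta\bar v=O(\dt^{\nu+1})$ for $v\in C^{2\nu+2}$.
\item[(b)] If a matrix $E$ satisfies
\begin{equation}\label{eq:near}
E(x,y)\ge m\ind{|x-y|\le r}-\tau e^{-|x-y|}\qquad\text{for all }x,y,
\end{equation}
then $(E+\omega H_\theta)(x,y)\ge\tau e^{-|x-y|}$ for all $x,y$.
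\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

\subsection{The filtered step}

We next construct an ADI step that satisfies \eqref{eq:near}. For filter widths $\delta\le\sigma$ and a polynomial $\psi$, define
\begin{equation}\label{eq:E}
Z=\dt\,\T_\delta A\T_\delta,\qquad
E=\T_\sigma\,\psi(Z)\,\T_\sigma,\qquad
E_0=\T_\sigma\,e^{Z}\,\T_\sigma .
\end{equation}
The matrix $E_0$ is used only in the analysis.

\begin{lemma}[Decay and polynomial degree]\label{lem:stab}
There are $c,C>0$, depending only on $d$ and $k$, with the following property. For $0<\delta\le\sigma\le c$ and $0<\tau'\le\frac12$ there is a real polynomial $\psi(z)=e^z+O(z^{\nu+1})$, independent of $A$ and of the mesh, such that
\[
\deg\psi\le C\delta^{-1}\log\frac1{\delta\tau'}
\]
and, in the window,
\begin{equation}\label{eq:decay}
|E_0(x,y)|\le C\sigma^{-d}e^{-2|x-y|},\qquad
|(E-E_0)(x,y)|\le\tau'e^{-2|x-y|}.
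\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

\begin{theorem}[Near positivity]\label{thm:near}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{Periodic case.} Let $0<\eta\le1$ and $k\eta>4(d+1)$. There are $m=m(d)\in(0,1]$ and constants $C,\kappa_0$, depending only on $d,k,\eta$, such that for $\kappa\ge\kappa_0$ the choice $\sigma=\kappa^{-1/2-\eta/2}$, $\delta=\kappa^{-1/2-3\eta/4}$ gives, in the window,
\[
E_0(x,y)\ge m\ind{|x-y|\le\kappa^{-1/2}}-C\kappa^{d+1-k\eta/4}e^{-|x-y|}.
\]
\item[(b)] \emph{Zero-flux case.} There is $m=m(d,\kappa)\in(0,1]$ such that for every $\tau'>0$ one can choose $\delta\le\sigma$ as in Lemma~\ref{lem:stab}, depending only on $d,k,\kappa,\tau'$, so that in the window
\begin{equation}\label{eq:box}
E_0(x,y)\ge m\ind{|x-y|\le1}-\tau'e^{-|x-y|}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices~\ref{app:per} and~\ref{app:box}.
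\end{proof}

In both cases $m$ is fixed before the filter widths are chosen. The tolerance in \eqref{eq:par} is therefore known in advance, and the choice of parameters is not circular.

\section{The positive ADI scheme}\label{sec:scheme}

\paragraph{The composite step.}
The scheme is
\begin{equation}\label{eq:S}
\bm p^{\,n+1}=S\bm p^{\,n},\qquad
S=\T_\sigma\,\psi(\dt\,\T_\delta A\T_\delta)\,\T_\sigma+\omega H_\theta .
\end{equation}
One step takes $2d(\deg\psi+3)$ sweeps, $\deg\psi$ products with $A$, and $d$ products with the banded matrix $\I-D^\top W$.

\begin{theorem}[Positivity at every order]\label{thm:main}
Let $d,\nu\ge1$ be integers and let $\kappa\ge1$. For either boundary condition there are parameters $k,\delta,\sigma,\theta,\omega,\psi$, depending only on $d,\nu,\kappa$, with the following property. For every $\Lambda$ there are $K,\Theta>0$ such that, for every admissible $A$ and every step with
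\begin{equation}\label{eq:window}
Kh^2\le\dt\le\Theta,
\end{equation}
the scheme \eqref{eq:S} satisfies:
\begin{enumerate}
\item[(a)] \emph{Positivity and conservation.} All entries of $S$ are positive and $\bm1^\top S=\bm1^\top$. Hence $\|Su\|_1\le\|u\|_1$ for all $u$.
\item[(b)] \emph{Order.} Let $p$ solve \eqref{eq:fpe} on $[0,t_*]$. Suppose that $\partial_t^jp$ is bounded in $C^{2\nu+2}$, up to the boundary, for $j\le\nu+1$. Suppose also that the stencil has order $q$ on this solution, meaning
\[
\bigl\|A\overline{\partial_t^jp}-\overline{\partial_t^{j+1}p}\bigr\|_1=O(h^q)
\quad\text{uniformly on }[0,t_*],\qquad j\le\nu .
\]
If $\bm p^{\,0}=\bar p(0)$, then for $n\dt\le t_*$
\[
\|\bm p^{\,n}-\bar p(n\dt)\|_1\le C\,t_*\,(\dt^\nu+h^q),
\]
with $C$ independent of $h$ and $\dt$.
\item[(c)] \emph{Cost.} The number of sweeps and products is independent of $h$ and $\dt$, so a step costs $O(N)$. In the periodic case, for every $\eta\in(0,1]$ the parameters can be chosen so that this number is at most $C(d,\nu,\eta)\,\kappa^{1/2+\eta}$, with bandwidths independent of $\kappa$.
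\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[The admissible steps]
The refinement path $\dt\sim h$ lies in \eqref{eq:window} on all sufficiently fine meshes. So does $\dt=h^s$ for every $0<s<2$. Any prescribed ceiling can be reached by composing a fixed number of equal substeps.
\end{remark}

\begin{remark}[Regularity]
Mixed derivatives can create singularities at the corners of the box, and then part (b) does not apply. Parts (a) and (c) require no regularity of the solution.
\end{remark}

\subsection{Relation to classical ADI schemes}

As in the Douglas, Craig--Sneyd and Hundsdorfer--Verwer schemes, the mixed derivative in \eqref{eq:S} is explicit and every solve is one-dimensional. Unlike those schemes, and like \cite{DD}, the solves do not involve the coefficients of the equation.

It is pointed out in \cite{IK} that positivity cannot be checked factor by factor once a scheme subtracts stage vectors. Our scheme does subtract them, and its intermediate vectors may be negative. Theorem~\ref{thm:tail} controls the assembled matrix instead, so there are no separate windows that have to intersect.

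\subsection{Complexity}

We now show that the growth in $\kappa$ and the lower bound on the step are both needed. Consider
\begin{equation}\label{eq:model}
\partial_tp=p_{xx}+2\rho\,p_{xy}+p_{yy},\qquad0\le\rho<1,
\end{equation}
on the lattice $h\mathbb Z^2$. A \emph{sweep scheme} computes its output from its input by finitely many operations of three kinds:
\begin{enumerate}
\item[(i)] a linear combination of vectors already computed;
\item[(ii)] a product with a constant-coefficient stencil of radius $w$;
\item[(iii)] a solve along one coordinate direction with a constant-coefficient matrix of half-bandwidth $w$, whose symbol has no zero on the unit circle.
\end{enumerate}
The \emph{length} $n$ of the scheme is the sum of the numbers $w$ over all operations. The coefficients may be complex and may depend on $\rho,h,\dt$ in any way. A scheme is \emph{exact on degree $j$} if it advances polynomial data of degree at most $j$ exactly.

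\begin{theorem}[The cost of correlation]\label{thm:lower}
Suppose that a sweep scheme for \eqref{eq:model} has length $n$ and a nonnegative step matrix.
\begin{enumerate}
\item[(a)] If it is exact on degree $2$, then
\[
n\ge\frac1{20}\Bigl(4(1-\rho)+\frac{h^2}{\dt}\Bigr)^{-1/2}.
\]
\item[(b)] If it is exact on degree $4$, then
\[
\dt\ge\frac{h^2}{12(1-\rho)}\qquad\text{and}\qquad n\ge\frac1{80\sqrt{1-\rho}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

With a translation-invariant consistent stencil for \eqref{eq:model}, the scheme \eqref{eq:S} is a sweep scheme, is exact on degree $2$, and has length $O((1-\rho)^{-1/2-\eta})$. The exponent $1/2$ is therefore optimal in this class, at every order. Conversely, every sweep scheme of bounded length that is exact on quadratics has negative entries when $\rho$ is close to one and $\dt/h^2$ is large. This includes the classical ADI schemes, whatever their parameters. The theorem does not restrict solves along diagonals, and it charges a sparse wide stencil by its radius.

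\section{Backward Kolmogorov equation and time-dependent coefficients}\label{sec:ext}

\subsection{Transpose duality}

In the window \eqref{eq:window} the matrix $S^\top$ is positive and has unit row sums. The backward scheme it defines thus obeys the discrete maximum principle, at the same cost per step. For a payoff vector $\bm v$ we have $\bar p(0)^\top(S^\top)^n\bm v=\bm v^\top\bm p^{\,n}$. Under the assumptions of Theorem~\ref{thm:main}(b), the resulting expectation differs from $h^d\bm v^\top\bar p(n\dt)$ by $O(\|\bm v\|_\infty(\dt^\nu+h^q))$.

\subsection{Time-dependent coefficients}

Let $\Sigma$ be $\Lambda$-Lipschitz in $(t,x)$ and satisfy \eqref{eq:ell}, and let $A(t)$ be admissible at each time. Define $Z(t)$ by \eqref{eq:E}. Fix an explicit Runge--Kutta method of order $\nu$ with abscissae in $[0,1]$ and stability polynomial $\chi$. Let $\mathcal R$ be its step matrix from $t$ to $t+\dt$ for the system $\dot u=\T_\delta A(t)\T_\delta u$.

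\begin{proposition}[Time-dependent coefficients]\label{prop:time}
Replace $\psi(Z)$ in \eqref{eq:S} by $\mathcal R+(\psi-\chi)(Z(t))$. Then parts (a) and (c) of Theorem~\ref{thm:main} remain true, with new constants. The estimate in part (b) remains true in the periodic case if the coefficients and the solution are $C^\infty$ and, for some $l$ and all smooth periodic $v$,
\[
\|A(t)\bar v-\overline{\mathcal L(t)v}\|_1\le Ch^q\|v\|_{C^l}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:time}.
\end{proof}

\section{Discussion and Conclusions}\label{sec:concl}

For uniformly elliptic Fokker--Planck equations on sufficiently fine uniform grids, a linear ADI step can be positive, conservative, of any order on smooth solutions, and of cost $O(N)$, all along the path $\dt\sim h$. The empty window found in \cite{IK} is therefore a feature of the factors used there and does not follow from an order barrier. Two restrictions are real, in the sense of Theorem~\ref{thm:lower}. High-order schemes cannot take steps much smaller than $h^2$, and the length of a sweep scheme must grow like $(1-\rho)^{-1/2}$.

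Several questions remain. The most practical is how few sweeps suffice at second order for a given correlation. Theorem~\ref{thm:tail} may help here, since it applies to any base step for which \eqref{eq:near} can be verified. We do not know whether the loss $\kappa^\eta$ can be removed, or whether the exponent $1/2$ is attained with zero-flux boundaries. Graded meshes and degenerate diffusion are not covered.

\appendix
\numberwithin{equation}{section}

\section{Proofs}

Unless stated otherwise, $c$ and $C$ depend only on $d$ and $k$. This covers dependence on $\nu$, since $\nu<k$. We use the inner product $\langle u,v\rangle=\eps^d\sum_xu(x)v(x)^*$ and its norm $\|\cdot\|$. The symbol $o(1)$ denotes a quantity that tends to zero as $\eps+\dt\to0$, uniformly over admissible $A$, with $\Lambda$ and the parameters of the scheme fixed.

If $Q$ is the polynomial of degree less than $l$ that interpolates $u$ at $l$ consecutive cells of a line, one of them $x$, then the remainder in Newton's formula gives
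\begin{equation}\label{eq:newton}
|u(y)-Q(y)|\le C(|y-x|+\eps)^l\|D^lu\|_\infty .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:ker}}\label{app:ker}

\emph{The factor $R_\theta$.} On the infinite line, substitution shows that
\[
R_\theta(x,y)=(4\theta^2+\eps^2)^{-1/2}e^{-\lambda|x-y|},\qquad
2\theta\sinh(\lambda\eps/2)=\eps .
\]
Here $1/(2\theta)\le\lambda\le1/\theta$ when $\eps\le\theta$. A finite line has length at least $1$, and its kernel is the sum of this one over the mirror images of $y$. No image is closer to $x$ than $y$ is. The claims about $R_\theta$ follow.

\emph{The factor $T_\theta$.} Rescale so that $\theta=1$. The line has length at least $1$ and mesh width at most $c$. Put $\|u\|_{H^k}^2=\sum_{j\le k}\|D^ju\|^2$.

On a segment of unit length, subtract from $u$ its interpolant at the first $k$ cells. By repeated summation, the differences of the remainder of order less than $k$ are bounded by $C$ times the $L_2$ norm of $D^ku$ on the segment. The differences of the interpolant are bounded by $C$ times its own $L_2$ norm on the segment, because it is a polynomial of fixed degree. Summing over overlapping segments gives
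\begin{equation}\label{eq:sob}
\max_{j<k}\|D^ju\|_\infty^2+\|u\|_{H^k}^2\le C\bigl(\|u\|^2+\|D^ku\|^2\bigr).
\end{equation}

We now use exponential weights as in \cite{CT}. We have
\[
D^k(e^{sx}u)=e^{sx}\Bigl(e^{s\eps}D+\frac{e^{s\eps}-1}{\eps}\Bigr)^ku .
\]
For complex $|s|\le1$, the quadratic form of $X_s=e^{sx}\bigl(\I+(D^k)^\top D^k\bigr)e^{-sx}$ therefore differs from that of $X_0$ by at most $C|s|\,\|u\|_{H^k}^2$. By \eqref{eq:sob}, $\operatorname{Re}\langle X_su,u\rangle\ge c\|u\|_{H^k}^2$ for $|s|\le c$, and $X_s$ is invertible.

The kernel of $X_s^{-1}$ is $e^{s(x-y)}T_1(x,y)$. This is immediate on a finite line. On the infinite line it holds for imaginary $s$, and hence for all $|s|\le c$ by analyticity. The column $u=X_s^{-1}(\cdot,y)$ satisfies
\[
c\|u\|_{H^k}^2\le|u(y)|\le C\|u\|_{H^k}.
\]
Thus $\|D^ju\|_\infty\le C$ for $j<k$. Taking $s=\pm c$ and undoing the rescaling proves (a).

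\emph{Part (b).} Let $d=1$ and $j\in\{0,1\}$. Choose $Q$ as in \eqref{eq:newton}, with interpolation cells that include those used by $D^ju(x)$. Since $T_\theta Q=Q$,
\[
D^j(T_\theta-\I)u(x)=D^jT_\theta(u-Q)(x).
\]
By (a) and \eqref{eq:newton}, this is at most $C\theta^{l-j}\|D^lu\|_\infty$ in modulus. For $d>1$, let $T_\alpha$ denote $T_\theta$ acting in direction $\alpha$, and order the directions so that $\beta$ is first. Then
\[
\T_\theta-\I=\sum_\alpha\Bigl(\prod_{\gamma<\alpha}T_\gamma\Bigr)(T_\alpha-\I).
\]
The claim follows from the one-dimensional case and the bounds $\|T_\gamma\|_{\infty}\le C$ and $\|D_\beta T_\beta\|_{\infty}\le C/\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:tail}}\label{app:tail}

\emph{Kernel bounds.} Each row of $R_\theta$ is a probability distribution whose mean displacement is at most $C$ in absolute value. The lower bound on $R_1$ and Jensen's inequality give
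\[
g_+(x,y)\ge\tfrac13e^{-|x-y|}\,\eps\sum_zR_\theta(x,z)e^{-|x-z|}\ge ce^{-|x-y|}.
\]
Also $g_+(x,y)\le Ce^{-c|x-y|}$ by Lemma~\ref{lem:ker}(a).

Let $z_f$ be the first interpolation cell of the face $f$. Newton's formula gives
\[
|Q_fu(z)|\le C(1+|z-z_f|)^{2\nu+1}\sum_{j\le2\nu+1}|D^ju(z_f)| .
\]
Since the kernel of $DR_1$ decays exponentially, $|(Wu)_f|\le C\sum_{j\le2\nu+1}|D^ju(z_f)|$. As $2\nu+1<k$, Lemma~\ref{lem:ker}(a) yields
\[
|WT_\theta(x,y)|\le C\theta^{-2\nu-2}e^{-c|x-y|/\theta}.
\]
Multiplication by $R_\theta D^\top=(DR_\theta)^\top$ costs one more factor $\theta^{-1}$ and a decrease of $c$. The term $R_\theta T_\theta$ obeys the resulting bound as well. Taking tensor products, we find constants $c_0,c_1,C_1$ with
\begin{equation}\label{eq:gpm}
g_+^{\otimes d}(x,y)\ge c_0e^{-|x-y|},\qquad
|g_-^{\otimes d}(x,y)|\le C_1\theta^{-M}e^{-c_1|x-y|/\theta}.
\end{equation}

\emph{Part (a).} Both $g_+$ and $g_-$ have unit column sums, because $\bm1^\top D^\top=0$. Hence $\bm1^\top H_\theta=0$. For a polynomial $Q$ of degree at most $2\nu+1$,
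\[
g_-Q=R_\theta(Q-D^\top DR_1Q)=R_\theta R_1Q=g_+Q .
\]
Together with \eqref{eq:newton} and the decay of both kernels, this proves the estimate for $d=1$. The general case follows by telescoping the difference of the tensor products. Finally, $D_\alpha^l\bar v=O(\dt^{l/2})$ for $v\in C^l$.

\emph{Part (b).} Let $|x-y|>r$. Since $r\ge\theta^{1/2}$, \eqref{eq:gpm} gives
\[
|g_-^{\otimes d}(x,y)|\le C_1\theta^{-M}e^{-c_1/(2\sqrt\theta)}\,e^{-c_1|x-y|/(2\theta)}
\le\tfrac12c_0e^{-|x-y|}.
\]
The last step holds for all $\theta\le c_\star$ if $c_\star$ is small. For $|x-y|\le r$ we have $\omega|g_-^{\otimes d}(x,y)|\le c_\star C_1m\le m$, provided $c_\star\le1/C_1$. Therefore
\[
\omega H_\theta(x,y)\ge\tfrac12c_0\omega\,e^{-|x-y|}-m\ind{|x-y|\le r}.
\]
Add \eqref{eq:near} and take $c_\star\le c_0/4$. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

We take $\sigma$ so small that the decay rate $c/\sigma$ in Lemma~\ref{lem:ker}(a) is at least $4$.

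\emph{Removing the stencil.} Let $B_\alpha u(z)$ be the forward difference quotient of $\T_\delta u$ at the cell $z$ in direction $\alpha$. In the last cell of a finite line, use the backward quotient. Put $B=(B_\alpha)_\alpha$ and
\[
Z_0=-\sum_{\alpha,\beta}B_\alpha^\top\Sigma_{\alpha\beta}B_\beta ,
\]
where $\Sigma$ is evaluated at cell centres. By \eqref{eq:A},
\[
Z=-\sum_\alpha(D_\alpha\T_\delta)^\top\sqrt{\dt}\,J_\alpha\T_\delta .
\]
Lemma~\ref{lem:ker}(a) bounds the second differences of the kernel of $\T_\delta$. A first difference therefore changes by $O(\eps)e^{-4|z-y|}$ across a stencil at $z$, with a constant depending on $\delta$ and $\Lambda$. Together with \eqref{eq:cons} this gives
\[
\bigl(\sqrt{\dt}\,J_\alpha\T_\delta(\cdot,y)\bigr)_f
=\sum_\beta\Sigma_{\alpha\beta}(z)B_\beta(z,y)+O(\eps+\sqrt{\dt})\,e^{-4|z-y|},
\]
where $z$ is the cell preceding $f$. The sum over faces in $Z$ and the sum over cells in $Z_0$ differ by at most a boundary layer of thickness $\eps$. Consequently
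\begin{equation}\label{eq:ZZ0}
|(Z-Z_0)(x,y)|\le o(1)\,e^{-3|x-y|},\qquad
|Z(x,y)|\le C_{\delta,\Lambda}\,e^{-3|x-y|}.
\end{equation}

\emph{The numerical range.} For $a\in[-2,2]^d$, let $X^{[a]}$ be the matrix with kernel $e^{a\cdot(x-y)}X(x,y)$. This operation respects products. By Lemma~\ref{lem:ker}(a), the kernel of $B^{[a]}-B$ is bounded by $C\delta^{-d-1}|x-y|e^{-c|x-y|/(2\delta)}$. Schur's test gives
\[
\|B^{[a]}-B\|\le C,\qquad\|B\|\le C/\delta,\qquad\|Z^{[a]}-Z_0^{[a]}\|=o(1).
\]
Let $\|u\|=1$ and $v=\|\Sigma^{1/2}Bu\|\le C/\delta$. Since $\langle Z_0^{[a]}u,u\rangle=-\langle\Sigma B^{[a]}u,B^{[-a]}u\rangle$ and $\Sigma\le\I$, in the window we have
\[
|\langle Z^{[a]}u,u\rangle+v^2|\le C(1+v).
\]
The lower bound in \eqref{eq:ell} has not been used, so $C$ does not depend on $\kappa$.

Write $\langle Z^{[a]}u,u\rangle=-\zeta^2$ with $\operatorname{Re}\zeta\ge0$. Then $|\zeta+v|\ge\max(v,|\zeta-v|)$, and the last inequality gives $|\zeta-v|\le C$. So the numerical range of $Z^{[a]}$ lies in
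\[
\mathcal P=\{-\zeta^2:\ |\operatorname{Re}\zeta|\le C_0/\delta,\ |\operatorname{Im}\zeta|\le C_0\}.
\]
In particular $\|e^{sZ^{[a]}}\|\le e^{C_0^2}$ for $0\le s\le1$.

The Crouzeix--Palencia theorem \cite{CP} states that, for a bounded Hilbert space operator $X$ and an entire function $F$, the norm $\|F(X)\|$ is at most $1+\sqrt2$ times the supremum of $|F|$ on the numerical range of $X$. Hence
\[
\|\psi(Z^{[a]})-e^{Z^{[a]}}\|\le3\sup_{z\in\mathcal P}|\psi(z)-e^z| .
\]
The rows and columns of the kernel of $\T_\sigma^{[a]}$ have norm at most $C\sigma^{-d/2}$. Taking $a_\alpha=2\operatorname{sign}(x_\alpha-y_\alpha)$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:sandwich}
|(\T_\sigma X\T_\sigma)(x,y)|\le C\sigma^{-d}\max_a\|X^{[a]}\|\,e^{-2|x-y|}.
\end{equation}
Since $\sigma\ge\delta$, both bounds in \eqref{eq:decay} follow once $|\psi(z)-e^z|\le c\tau'\delta^d$ on $\mathcal P$.

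\emph{The polynomial.} Write
\[
e^z=\sum_{j\le\nu}\frac{z^j}{j!}+z^{\nu+1}\phi(z),\qquad
\phi(z)=\frac1{\nu!}\int_0^1(1-s)^\nu e^{sz}\,ds .
\]
Then $|\phi(-\zeta^2)|\le e^{(\operatorname{Im}\zeta)^2}$. Substitute $\zeta=(2C_0/\delta)\cos w$. The rectangle that defines $\mathcal P$ is covered by a strip $|\operatorname{Im}w|\le C_2\delta$. On the strip of twice that width, $\phi(-\zeta^2)$ is bounded by $C$. Its $j$th cosine coefficient in $w$ is therefore at most $Ce^{-2C_2\delta j}$.

Truncation after $n$ terms leaves an error of at most $C\delta^{-1}e^{-C_2\delta n}$ on the smaller strip. The truncated series is a real even polynomial in $\zeta$, hence a polynomial in $z=-\zeta^2$. Use it in place of $\phi$ to define $\psi$. Since $|z|\le C\delta^{-2}$ on $\mathcal P$, the required accuracy is reached with $n\le C\delta^{-1}\log(1/(\delta\tau'))$. \qed

\subsection{Proof of Theorem~\ref{thm:near}(a)}\label{app:per}

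\emph{Freezing the coefficients.} Fix a cell $x$ and put
\[
Q(\xi)=\xi^\top\Sigma(x)\xi,\qquad
t_\theta(\xi)=\prod_\alpha\bigl(1+(\theta\xi_\alpha)^{2k}\bigr)^{-1},\qquad
e_\xi(z)=e^{\mathrm i\xi\cdot(z-x)} .
\]
The plane wave $e_\xi$ is an eigenvector of $\T_\theta$. Its eigenvalue is $t_\theta$ with $\xi_\alpha$ replaced by $2\eps^{-1}\sin(\eps\xi_\alpha/2)$. This eigenvalue is at most $Ct_\theta(\xi)$ for $|\xi|_\infty\le\pi/\eps$, and it tends to $t_\theta(\xi)$ locally uniformly.

In scaled variables $|\Sigma(z)-\Sigma(x)|\le\Lambda\sqrt{\dt}\,|z-x|$. Hence \eqref{eq:ZZ0} gives, locally uniformly in $\xi$,
\[
Ze_\xi=-t_\delta^2Q\,e_\xi+o(1)
\qquad\text{in the norm }\sup_z\frac{|u(z)|}{1+|z-x|}.
\]
The matrices $Z$ and $\T_\sigma$ are bounded in this norm, uniformly in $\eps$ and $\dt$. Duhamel's formula then gives $(E_0e_\xi)(x)=t_\sigma^2e^{-t_\delta^2Q}+o(1)$. They are also bounded on $\ell_\infty$, so $|(E_0e_\xi)(x)|\le C_{\delta,\Lambda}t_\sigma(\xi)$ for all $|\xi|_\infty\le\pi/\eps$. This bound is integrable. Fourier inversion therefore yields, uniformly in $x$ and $y$,
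\begin{equation}\label{eq:symbol}
E_0(x,y)=(2\pi)^{-d}\int_{\R^d}e^{\mathrm i\xi\cdot(x-y)}\,t_\sigma^2\,e^{-t_\delta^2Q}\,d\xi+o(1).
\end{equation}

\emph{Comparison with the Gaussian.} Constants may now depend on $\eta$. Put $s=\kappa^{\eta/4}$, so that $\sigma=\kappa^{-1/2}s^{-2}$ and $\delta=\kappa^{-1/2}s^{-3}$. Note that $\kappa^{1/2}s\le\sigma^{-1}\le\kappa$. We integrate $|t_\sigma^2e^{-t_\delta^2Q}-e^{-Q}|$ over three regions.
\begin{enumerate}
\item[(i)] For $|\xi|_\infty\le\kappa^{1/2}s$, both $1-t_\sigma^2$ and $1-t_\delta^2$ are at most $Cs^{-2k}$. The integrand is at most $Cs^{-2k}(1+Q)$, and the contribution is at most $Cs^{-2k}\kappa^{d+2}$.
\item[(ii)] For $\kappa^{1/2}s<|\xi|_\infty\le1/\delta$ we have $t_\delta^2\ge4^{-d}$. Both terms are at most $\exp(-4^{-d}|\xi|_\infty^2/\kappa)$, and the contribution is at most $C\kappa^{d/2}e^{-cs^2}$.
\item[(iii)] For $|\xi|_\infty>1/\delta$ the Gaussian is treated as in (ii). In the other term $t_\sigma\le s^{-2k}$, so it contributes at most $s^{-2k}\int t_\sigma\le Cs^{-2k}\kappa^d$.
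\end{enumerate}
Let $P$ be the Gaussian density with Fourier transform $e^{-Q}$. By \eqref{eq:symbol} and these bounds, in the window
\[
|E_0(x,y)-P(x-y)|\le\gamma:=C\kappa^{d+2-k\eta/2}.
\]

For $|x-y|\le\kappa^{-1/2}$, \eqref{eq:ell} gives $P(x-y)\ge(4\pi)^{-d/2}e^{-1/4}=:2m$. Choose $\kappa_0$ so large that $\gamma\le m$ and that $\sigma$ is small enough for Lemma~\ref{lem:stab}. Then $E_0\ge m$ at these points. At all points, \eqref{eq:decay} and $P\ge0$ give
\[
-E_0(x,y)\le\min\bigl(\gamma,\,C\kappa^de^{-2|x-y|}\bigr)
\le C\kappa^{d+1-k\eta/4}e^{-|x-y|},
\]
where the minimum is bounded by the geometric mean. \qed

\subsection{Proof of Theorem~\ref{thm:near}(b)}\label{app:box}

In this proof constants may also depend on $\kappa$.

\emph{The limiting kernels.} We use the theorems of Nash and Aronson \cite{Nash,Aro} in the following form. If a measurable symmetric matrix on $\R^d$ satisfies \eqref{eq:ell}, then the fundamental solution of $\partial_tu=\nabla\cdot(\Sigma\nabla u)$ at time $1$ lies between $C^{-1}e^{-C|x-y|^2}$ and $Ce^{-|x-y|^2/C}$, and is uniformly H\"older continuous in $(x,y)$. The constants and the exponent depend only on $d$ and $\kappa$.

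Let $\mathcal C$ be a product of $d$ factors, each equal to $\R$ or $(0,\infty)$. Let $P$ be the zero-flux heat kernel at time $1$ on $\mathcal C$, for a constant matrix $\Sigma_0$ satisfying \eqref{eq:ell}. Reflection in the faces of $\mathcal C$ turns $\Sigma_0$ into a piecewise constant matrix on $\R^d$. The kernel $P(x,y)$ is the sum of the corresponding fundamental solution over the mirror images of $y$. So $P$ has the same properties on $\overline{\mathcal C}\times\overline{\mathcal C}$.

In particular $P(x,y)\ge m\ind{|x-y|\le1}$ for some $m=m(d,\kappa)\in(0,1]$. The geometric mean of the H\"older bound and the upper bound gives, for some $\vartheta>0$,
\[
|P(x',y')-P(x,y)|\le C\varrho^{\vartheta}e^{\varrho}e^{-|x-y|},\qquad
\varrho=|x-x'|+|y-y'| .
\]
Suppose that $f$ and $g$ have integral $1$ over $\mathcal C$ and obey the kernel bounds of $\T_\sigma$:
\begin{equation}\label{eq:fg}
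|f(z)|\le C\sigma^{-d}e^{-c|z-y|/\sigma},\qquad|g(z)|\le C\sigma^{-d}e^{-c|z-x|/\sigma}.
\end{equation}
Integration gives $|\langle Pf,g\rangle-P(x,y)|\le C\sigma^\vartheta e^{-|x-y|}$. We fix $\sigma$ so small that, for all such $f$ and $g$,
\begin{equation}\label{eq:Pfg}
\langle Pf,g\rangle\ge m\ind{|x-y|\le1}-\tfrac12\tau'e^{-|x-y|}.
\end{equation}

\emph{A sequence of counterexamples.} Suppose that no $\delta$ works. Then for each large $n$, with $\delta_n=1/n$, there is $\Lambda_n$ for which \eqref{eq:box} fails at arbitrarily small values of $\eps+\dt$. Choose a failure, at cells $x_n,y_n$, with $\eps_n+\dt_n$ so small that Lemmas~\ref{lem:ker} and~\ref{lem:stab} apply and
\[
\|Z-Z_0\|+(1+\Lambda_n)\sqrt{\dt_n}\le1/n .
\]
By \eqref{eq:decay}, the distances $|x_n-y_n|$ are bounded.

Pass to a subsequence along which, in each direction, the distance from $y_n$ to the nearer face is bounded or tends to infinity. In the first case put the origin of that coordinate on the face, reflecting if necessary. In the second case put it at $y_n$. The scaled boxes then lie in a fixed $\mathcal C$ and exhaust it. Along a further subsequence, $x_n\to x$, $y_n\to y$, and $\Sigma$ tends locally uniformly to a constant $\Sigma_0$.

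Regard grid vectors as step functions that vanish outside the box. The functions $f_n=\T_\sigma(\cdot,y_n)$ and $g_n=\T_\sigma(x_n,\cdot)$, and their first differences, are uniformly bounded and decay exponentially. A subsequence therefore converges in $L_1\cap L_2$ to functions $f,g$ that have integral $1$ and satisfy \eqref{eq:fg}.

\emph{Passing to the limit.} Let $u_n(s)=e^{sZ_0}f_n$. By Duhamel's formula $\|e^Z-e^{Z_0}\|\le C/n$, so
\[
E_0(x_n,y_n)-\langle u_n(1),g_n\rangle\to0 .
\]
The energy identity reads
\[
\|u_n(s)\|^2+2\int_0^s\|\Sigma^{1/2}Bu_n\|^2=\|f_n\|^2 .
\]
With \eqref{eq:ell}, it gives a subsequence for which $u_n\rightharpoonup u$ and $Bu_n\rightharpoonup w$ in $L_2((0,1)\times\mathcal C)$, and $u_n(1)\rightharpoonup u_*$ in $L_2(\mathcal C)$.

Let $\varphi\in C_c^\infty(\R^d)$. Lemma~\ref{lem:ker}(b), together with the kernel decay away from the support of $\varphi$, shows that $\T_{\delta_n}\varphi\to\varphi$ and $B\varphi\to\nabla\varphi$ in $L_2(\mathcal C)$. If $\varphi$ is supported inside $\mathcal C$, then also
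\[
B_\alpha^\top\varphi=\T_{\delta_n}D_\alpha^\top\varphi\to-\partial_\alpha\varphi .
\]
Hence $w=\nabla u$, and $u\in L_2(0,1;H^1(\mathcal C))$.

Now test $\dot u_n=Z_0u_n$ against $\varphi\in C_c^\infty([0,1]\times\R^d)$ and let $n\to\infty$. We obtain
\[
\langle u_*,\varphi(1)\rangle-\langle f,\varphi(0)\rangle
=\int_0^1\bigl(\langle u,\partial_s\varphi\rangle-\langle\Sigma_0\nabla u,\nabla\varphi\rangle\bigr)\,ds .
\]
Restrictions of functions in $C_c^\infty(\R^d)$ are dense in $H^1(\mathcal C)$. Thus $u$ is the unique variational solution of the zero-flux problem with datum $f$, and $u_*=Pf$.

It follows that $E_0(x_n,y_n)\to\langle Pf,g\rangle$. Since \eqref{eq:box} fails at $(x_n,y_n)$, this limit is at most $m\ind{|x-y|\le1}-\tau'e^{-|x-y|}$. This contradicts \eqref{eq:Pfg}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Parts (a) and (c).} In the zero-flux case take $k=2\nu+2$, $r=1$, and $m$ from Theorem~\ref{thm:near}(b). Define $\theta,\omega,\tau$ by \eqref{eq:par}. Then choose $\sigma,\delta$ from Theorem~\ref{thm:near}(b) with $\tau'=\tau/2$.

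In the periodic case take an integer $k>4(M+d+1)/\eta$, $r=\kappa^{-1/2}$, and $m,\sigma,\delta$ from Theorem~\ref{thm:near}(a). Now \eqref{eq:par} gives $\tau=c\kappa^{-M}$. Hence $C\kappa^{d+1-k\eta/4}\le\tau/2$ once $\kappa$ exceeds a constant depending on $d,\nu,\eta$. We may assume that it does, since increasing $\kappa$ only weakens \eqref{eq:ell}.

In both cases choose $\psi$ from Lemma~\ref{lem:stab} with $\tau'=\tau/2$. Then $E$ satisfies \eqref{eq:near} in the window, and Theorem~\ref{thm:tail}(b) gives
\begin{equation}\label{eq:Spos}
S(x,y)\ge\tau e^{-|x-y|}>0 .
\end{equation}
Conservation follows from $\bm1^\top\T_\sigma=\bm1^\top$, $\bm1^\top Z=0$, $\psi(0)=1$ and $\bm1^\top H_\theta=0$. In the periodic case
\[
\deg\psi\le C\kappa^{1/2+3\eta/4}\log\kappa\le C\kappa^{1/2+\eta}.
\]

\emph{Part (b).} Constants may now depend on everything except $h$ and $\dt$. Put $e=\dt^{\nu+1}+\dt\,h^q$ and $v_j=\overline{\partial_t^jp}(t)$. For $j\le\nu$,
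\begin{equation}\label{eq:resid}
\begin{split}
Zv_j-\dt\,v_{j+1}={}&-\sum_\alpha(D_\alpha\T_\delta)^\top\sqrt{\dt}\,J_\alpha(\T_\delta-\I)v_j\\
&+\dt\,\T_\delta(Av_j-v_{j+1})+\dt\,(\T_\delta-\I)v_{j+1}.
\end{split}
\end{equation}
By Lemma~\ref{lem:ker}(b) with $l=2\nu+2$, the vector $(\T_\delta-\I)v_j$ and its scaled first differences are $O(\dt^{\nu+1})$ in $\ell_\infty$, for all $j\le\nu+1$. The matrices $\T_\delta$, $\T_\sigma$, $(D_\alpha\T_\delta)^\top$ and $Z$ are bounded on $\ell_1$, by their kernel bounds. So the right side of \eqref{eq:resid} is $O(e)$ in $\ell_1$.

Induction gives $Z^jv_0=\dt^jv_j+O(e)$ for $j\le\nu+1$, and then $Z^jv_0=O(e)$ for $\nu<j\le\deg\psi$. By Taylor's formula in time,
\[
\psi(Z)v_0=\sum_{j\le\nu}\frac{\dt^j}{j!}v_j+O(e)=\bar p(t+\dt)+O(e).
\]
The two factors $\T_\sigma$ contribute $O(\dt^{\nu+1})$, by Lemma~\ref{lem:ker}(b). So does $\omega H_\theta$, by Theorem~\ref{thm:tail}(a). Hence
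\[
\|S\bar p(t)-\bar p(t+\dt)\|_1\le Ce .
\]
Since $S$ is an $\ell_1$ contraction, the global error is at most the sum of $n\le t_*/\dt$ such terms. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The step is a convolution with an exponentially decaying array $s_{jl}\ge0$. Exactness on degree $2$ makes this array the law of an integer random vector $(X,Y)$ with
\begin{equation}\label{eq:mom}
\mathbb EY^2=\frac{2\dt}{h^2},\qquad\mathbb E(X-Y)^2=\frac{4(1-\rho)\dt}{h^2}.
\end{equation}
In particular $n\ge1$.

\emph{A recurrence.} The symbol of the scheme has the form
\[
\frac{P(\zeta_1,\zeta_2)}{Q_1(\zeta_1)Q_2(\zeta_2)},
\]
where $Q_\alpha$ is the product of the symbols solved in direction $\alpha$, and the Laurent polynomials $P$ and $Q_1$ contain only powers $\zeta_1^a$ with $|a|\le n$. This follows by induction over the operations, keeping all computed vectors over a common denominator. Writing $Q_1=\sum_aq_a\zeta_1^a$, we obtain
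\[
\sum_{|a|\le n}q_a\,s_{j-a,l}=0\qquad\text{for }|j|>n\text{ and all }l .
\]

\emph{No narrow peaks.} Let $V$ be the space of summable complex sequences $(f_j)_{j\ge1}$ with $\sum_aq_af_{j-a}=0$ for all $j>n$. Give it the norm $\|f\|_V=\sum_j|f_j|$. A member of $V$ is determined by its first $2n$ terms, so $\dim V\le2n$. The shift $(f_j)\mapsto(f_{j+1})$ maps $V$ into itself and does not increase the norm.

By Auerbach's lemma, $V$ has a basis $f^{(1)},f^{(2)},\dots$ of unit vectors whose coordinate functionals have norm one. Put $F_i=\sum_a|f^{(a)}_i|$. Then $|f_i|\le F_i\|f\|_V$ for all $f\in V$, and $\sum_iF_i\le2n$. Given $j\ge1$, some $i\le j$ has $F_i\le2n/j$. Applying the bound at $i$ to $f$ shifted by $j-i$ gives
\[
|f_j|\le\frac{2n}j\,\|f\|_V .
\]
The same argument applies on the negative half-line. Thus, whenever $\mathbb P(Y=l)>0$,
\begin{equation}\label{eq:anti}
\mathbb P(X=j\mid Y=l)\le\frac{2n}{|j|},\qquad j\ne0 .
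\end{equation}

\emph{Part (a).} Let $|l|\ge24n$. At most $|l|/(8n)$ integers $j$ satisfy $|j-l|\le|l|/(24n)$, and each of them has $|j|\ge23|l|/24$. By \eqref{eq:anti}, their total conditional probability is at most $6/23$. Hence
\[
\mathbb E\bigl[(X-Y)^2\mid Y=l\bigr]\ge\frac{17}{23}\cdot\frac{l^2}{576n^2}\ge\frac{l^2}{800n^2}.
\]
For $|l|<24n$ the right side is less than $1$. Averaging over $l$ gives
\[
\mathbb E(X-Y)^2+1\ge\frac{\mathbb EY^2}{800n^2}.
\]
Substituting \eqref{eq:mom} proves (a).

\emph{Part (b).} The variable $U=X-Y$ is an integer, so $\mathbb EU^4\ge\mathbb EU^2$. Exactness on degree $4$ gives the Gaussian relation $\mathbb EU^4=3(\mathbb EU^2)^2$. Hence $\mathbb EU^2\ge1/3$. By \eqref{eq:mom} this means $h^2/\dt\le12(1-\rho)$. Inserting this bound in (a) completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:time}}\label{app:time}

The matrix $\mathcal R$ is a fixed noncommutative polynomial, with constant term $\I$, in finitely many matrices $Z(t')$ with $t\le t'\le t+\dt$. It reduces to $\chi(Z(t))$ when these matrices coincide. Conservation and the operation count are therefore as before.

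By \eqref{eq:ZZ0} and the Lipschitz continuity of $\Sigma$ in time, the matrices $Z(t')^{[a]}$ are uniformly bounded and differ from $Z(t)^{[a]}$ by $o(1)$. Hence $\|(\mathcal R-\chi(Z(t)))^{[a]}\|=o(1)$. By \eqref{eq:sandwich}, the kernel of the step differs from that of the frozen step by $o(1)e^{-2|x-y|}$. Positivity now follows from \eqref{eq:Spos}.

In the periodic case, the computation \eqref{eq:resid} gives
\[
Z(t')\bar v=\dt\,\overline{\mathcal L(t')v}+O(e)
\]
for every smooth periodic $v$. Since $\mathcal L(t')$ preserves smooth periodic functions, each $Z(t')$ in each monomial may be replaced by $\dt\,\mathcal L(t')$, at a total cost of $O(e)$. The polynomial $\psi-\chi$ has no terms of degree at most $\nu$, so it contributes $O(e)$.

For linear equations, the Runge--Kutta order conditions are identities between noncommutative polynomials in the operator and its time derivatives. They therefore hold for $\mathcal L$ acting on smooth periodic functions, and Taylor's formula gives $\mathcal R\bar p(t)=\bar p(t+\dt)+O(e)$. The proof ends as in Appendix~\ref{app:main}. \qed

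\end{document}
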